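# Genuine, adaptive or fast: a planted clique barrier for copula estimation in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonparametric copula estimator is commonly asked to be a genuine copula, to adapt its smoothing to the data, and to remain computable in high dimensions. We show that, under the planted clique conjecture, these three requirements are incompatible, although any two can be met. We use the supremum loss and consider copulas that have β-Hölder partial derivatives and decay exponentially away from the upper corner of the cube. The dimension $d$ grows polynomially with the sample size $n$, with $d\ge n^{2/(2\beta+1)}$. The minimax rate is then $n^{-\beta/(2\beta+1)}$ up to logarithms. It is attained without knowledge of $\beta\in(0,1]$ by the empirical checkerboard Bernstein copula after an exhaustive search for its degrees, and in polynomial time by a quasi-copula. In contrast, a polynomial-time genuine copula estimator that attains this rate for one β cannot improve on it by any power of $n$, even when the variables are independent. This is proved under the planted clique conjecture for $\beta\in[1/2,1]$, and under its unbalanced bipartite version for $\beta<1/2$.

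## 1. Introduction

Risk models in finance and insurance often involve many variables, whose dependence is described by a copula. The fitted copula is used both to evaluate joint probabilities and to generate scenarios. The second use requires the fit to be a probability distribution.

Let $(X_1,\dots,X_d)$ have distribution function $F$ with continuous margins $F_1,\dots,F_d$. By Sklar [22], $F=C(F_1,\dots,F_d)$ for exactly one copula $C$. We study the estimation of $C$ from $n$ independent observations when $d$ is large.

The empirical copula of Deheuvels [7] is not itself a copula. Sancetta and Satchell [19] smooth it with Bernstein polynomials, and Janssen et al. [11] study the choice of the degree. Segers et al. [20] determine when the result is a genuine copula and introduce the empirical beta copula. Data-adaptive smoothers that remain genuine are developed by Kojadinovic and Yi [13] and Kojadinovic and Martini [12].

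Our starting point is the empirical checkerboard Bernstein copula (ECBC) of Ghosh and Lu [10], which is genuine for all degrees. They select the degrees by Markov chain Monte Carlo (MCMC), since grid search is hard to extend beyond two dimensions. Their proposal thus aims at three properties:

(i) the estimate is a genuine copula;

(ii) the amount of smoothing adapts to the unknown copula;

(iii) the computation is feasible in high dimensions.

The asymptotic theory in these papers keeps $d$ fixed. We ask whether any method can have all three properties when $d$ grows. We read (ii) as attaining the minimax rate, up to logarithms, on a scale of smoothness classes $\mathcal C_\beta$, and (iii) as polynomial running time. The classes are defined by a Hölder condition and a decay condition, and the loss is the supremum norm.

For illustration, take $d=n$ and $\beta\in[1/2,1]$. The following estimators attain the rate $n^{-\beta/(2\beta+1)}$ up to logarithms (Theorems 1 and 2).

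| Estimator | Output | Needs β | Computation |
|---|---|---|---|
| ECBC with fixed degrees | copula | yes | polynomial time |
| ECBC with selected degrees | copula | no | exhaustive search |
| Clipped ECBC | quasi-copula | no | polynomial time |

Our main result, Theorem 3, shows that the remaining combination is impossible under the planted clique conjecture. If a polynomial-time genuine estimator is rate optimal on $\mathcal C_\beta$, then its risk at the independence copula is still $n^{-\beta/(2\beta+1)-o(1)}$. The theorem assumes nothing about the form of the estimator. It covers every polynomial-time rule for choosing polynomially bounded, dimension-varying degrees, as well as vine copulas and mixtures that can be fitted and sampled in polynomial time.

A quasi-copula is monotone and Lipschitz and has the correct margins, so the obstruction is the requirement that boxes have nonnegative mass. We show that this requirement forces dependence spread thinly over many coordinates to appear in the bivariate margins of any accurate estimate. An adaptive estimator must also remove the sampling noise from those margins. A hidden clique can then be detected by sorting.

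Planted clique lower bounds in statistics go back to Berthet and Rigollet [3]. Our reduction uses the conversion of bits into normal variables from Ma and Wu [15] and Brennan et al. [5]. The planted model is related to sparse canonical correlation, studied by Gao et al. [8]. Computational limits to adaptation were found in permutation-based models by Shah et al. [21] and Pananjady and Samworth [16]. Those limits apply to all efficient estimators, whereas ours disappears once (i) is dropped. In this respect it resembles the hardness of proper learning (Pitt and Valiant [18]) and of private synthetic data (Ullman and Vadhan [25]). We know of no earlier result of this kind for copula estimation.

Section 2 introduces the model and constructs the three estimators. Section 3 proves the main result. Section 4 interprets it for risk management, and Section 5 closes with limitations and open questions.

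## 2. A High-Dimensional Nonparametric Copula Model

Let $n\ge3$, $d\ge2$ and $\lambda=\log(nd)$. Write $\|\cdot\|$ for the supremum norm on $[0,1]^d$, $\Pi$ for the independence copula, and
$$T(u)=\sum_{j=1}^d(1-u_j).$$
Fix a known constant $L\ge2$. For $\beta\in(0,1]$, let $\mathcal C_\beta$ be the set of $d$-dimensional copulas such that

**(C1)** $C(u)\le\exp\{-T(u)/L\}$ for all $u$;

**(C2)** every section $u_j\mapsto C(u)$ is differentiable, and its derivative is β-Hölder with constant $L$.

These classes are convex, shrink as β increases, and contain Π. They contain every copula for which the conditional density of each coordinate, given all the others, is at least $1/L$ and is β-Hölder with constant $L$. Indeed, (C1) follows by successive conditioning and (C2) by integrating the conditional density. No sparsity is assumed.

Let $U_1,\dots,U_n$ be a sample from $C$, and let $R_{ij}$ be the rank of $U_{ij}$ within coordinate $j$. Our estimators use only the ranks, so the upper bounds hold for unknown continuous margins. The lower bounds hold even for estimators that see the $U_i$. Put
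$$\mathcal R_\beta(\hat C)=\sup_{C\in\mathcal C_\beta}E_C\|\hat C-C\|,\qquad \alpha=\frac1{2\beta+1},\qquad \varepsilon_n=\varepsilon_n(\beta)=n^{-\beta/(2\beta+1)}.$$
The letters $c$ and $K$ denote positive constants that do not depend on $n$ or $d$.

For degrees $m_1,\dots,m_d$, the Bernstein operator is $B_mf(u)=Ef(V)$, where the $m_jV_j\sim\mathrm{Bin}(m_j,u_j)$ are independent. The empirical checkerboard copula (see Genest et al. [9]) and the ECBC are
$$C_n^\#(u)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\min\{\max(nu_j-R_{ij}+1,0),1\},\qquad C^\#_{m,n}=B_mC_n^\#.$$
Both are copulas [10]. A scalar $m$ means that all degrees equal $m$. In that case the product form allows $C^\#_{m,n}(u)$ to be evaluated in $O(ndm)$ operations.

The first theorem supplies the benchmark for adaptation.

**Theorem 1.** *Let $\beta\in(0,1]$.*

*(a) For every $C\in\mathcal C_\beta$, with probability at least $1-1/n$, the following hold for all $m\in\{1,\dots,n\}$:*
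$$\|C^\#_{m,n}-B_mC\|\le e_m:=18L\lambda^{3/2}\sqrt{m/n},\qquad \|B_mC-C\|\le b_m:=5L^2\lambda m^{-\beta}.\tag{1}$$
*In particular, $m=\lceil n^\alpha\rceil$ gives $\mathcal R_\beta(C^\#_{m,n})\le K\lambda^{3/2}\varepsilon_n$.*

*(b) If $d\ge n^\alpha+2$ and $n$ is large, every estimator satisfies $\mathcal R_\beta(\hat C)\ge c\,\varepsilon_n$.*

**Proof:** (a) Let $G_n$ be the empirical distribution function of the $U_i$, with margins $G_{nj}$, and let $s(v)=\#\{j:v_j<1\}$. The grid $\{0,1/n,\dots,1\}^d$ has at most $(nd)^s$ points with $s(v)=s$. By Hoeffding's and Bernstein's inequalities, the bounds
$$|G_n(v)-C(v)|\le\sqrt{\frac{2s(v)\lambda}n},\qquad |G_{nj}(v_j)-v_j|\le\sqrt{\frac{6(1-v_j)\lambda}n}+\frac{3\lambda}n$$
hold for all grid points and all $j$, except with probability at most $2\sum_{s\ge1}(nd)^{-3s}+2(nd)^{-2}\le1/n$.

We have $G_n(v)=C_n^\#(G_{n1}(v_1),\dots,G_{nd}(v_d))$, and copulas are 1-Lipschitz in each coordinate. Hence
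$$|C_n^\#(v)-G_n(v)|\le\sum_{j:v_j<1}|G_{nj}(v_j)-v_j|.$$
Rounding an arbitrary $v$ up to the grid changes $C_n^\#-C$ by at most $s(v)/n$ and increases neither $s$ nor $T$. The Cauchy–Schwarz inequality therefore gives, for all $v$,
$$|C_n^\#(v)-C(v)|\le\sqrt{8s(v)\{1+T(v)\}\lambda/n}+4s(v)\lambda/n.$$

Now average over $v=V$. As in Maurey's empirical method [17], the random point is sparse: $Es(V)\le mT(u)$, while $ET(V)=T(u)$. Thus
$$|C^\#_{m,n}(u)-B_mC(u)|\le7\{1+T(u)\}\sqrt{m\lambda/n},\tag{2}$$
the bound being trivial when $m\lambda>n$.

For the bias, note that $E|V_j-u_j|=2E(V_j-u_j)_+\le2(1-u_j)$ and $E(V_j-u_j)^2\le(1-u_j)/m$. Replace the coordinates of $u$ by those of $V$ one at a time. Since $EV_j=u_j$, condition (C2) and Hölder's inequality give
$$|B_mC(u)-C(u)|\le L\sum_jE|V_j-u_j|^{1+\beta}\le2L\,T(u)\,m^{-\beta}.\tag{3}$$

It remains to treat large $T(u)$. Since $e^{-x/L}\le1-x/(2L)$ on $[0,1]$, condition (C1) implies $B_mC(u)\le e^{-T(u)/(2L)}$. So $C$ and $B_mC$ are at most $1/n$ on the set $\{T=2L\lambda\}$. Every $u$ with $T(u)>2L\lambda$ lies coordinatewise below a point of that set. All three functions are nonnegative and nondecreasing, so each norm in (1) exceeds its restriction to $\{T\le2L\lambda\}$ by at most $1/n$. Together with (2) and (3), this proves (1).

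(b) For $\delta\le1/2$, define
$$\psi_\delta(y)=\sin\{\pi(1-y)/\delta\}\,\mathbb I(y\ge1-2\delta).$$
This function is $\pi/\delta$-Lipschitz and positive on $(1-\delta,1)$. For uniform $Y$, the law of $\psi_\delta(Y)$ is symmetric. Also,
$$\int_0^1\psi_\delta=0,\qquad\int_{1-\delta}^1\psi_\delta=\frac{2\delta}\pi,\qquad\int_0^1|\psi_\delta|=\frac{4\delta}\pi,\qquad\int_0^1\psi_\delta^2=\delta.$$
We need the following lemma, which is used again in Section 3.

**Lemma 1.** *Let $\bar\eta\le\delta^\beta/4$. Let $h:[0,1]^p\to[-\bar\eta,\bar\eta]$ have integral zero and be $(\pi\bar\eta/\delta)$-Lipschitz in each coordinate. If $J\subset\{p+1,\dots,d\}$ and $|J|\le1/\delta$, then*
$$\prod_{j\in J}\{1+h(u_1,\dots,u_p)\,\psi_\delta(u_j)\}\tag{4}$$
*is the density of a copula in $\mathcal C_\beta$.*

*Proof of Lemma 1:* The margins are uniform because $h$ and $\psi_\delta$ integrate to zero. With $\Psi(y)=\int_0^y\psi_\delta$,
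$$C(u)=\int_{x\le(u_1,\dots,u_p)}\ \prod_{j>p}\{u_j+\mathbb I(j\in J)h(x)\Psi(u_j)\}\,dx.$$
Each factor lies in $[0,1-(1-u_j)/2]$, so $C(u)\le e^{-T(u)/2}$.

Move one coordinate $u_j$ by $t>0$. If $j\in J$, then $\partial_jC$ changes by at most $\pi\bar\eta\min(1,t/\delta)$. If $j\le p$, it changes by at most this amount times $\sum_{i\in J}|\Psi(u_i)|\le1$. Otherwise it does not change. Since $\pi\bar\eta\min(1,t/\delta)\le t^\beta$, condition (C2) holds. ∎

Take $p=1$, $k=\lceil n^\alpha\rceil$, $\delta=1/k$, $\eta=\delta^\beta/8$ and $h(x)=\eta(2x-1)$. Write $C_J$ for the resulting copula. The Varshamov–Gilbert bound [24, Lemma 2.9] gives at least $2^{k/8}$ subsets of $\{2,\dots,k+1\}$ whose pairwise symmetric differences have size at least $k/8$.

For two of them we may assume that $D=J\setminus J'$ has $|D|\ge k/16$. Let $u_1=1/2$, $u_j=1-\delta$ on $D$, and $u_j=1$ elsewhere. Then
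$$C_J(u)-C_{J'}(u)=\int_0^{1/2}\Big[\big(1-\delta+\tfrac{2\delta}\pi|h(x)|\big)^{|D|}-(1-\delta)^{|D|}\Big]dx\ge c\,\eta.$$
The Kullback–Leibler divergence of a sample from $C_J$ relative to a sample from Π is at most $n|J|\eta^2\delta\le k/64$. For large $k$, Fano's inequality shows that any rule for identifying $J$ errs with average probability at least $1/2$. Since $\eta\ge c\,\varepsilon_n$, this proves (b). ∎

### 2.1. Estimation of Tuning Parameters

A *quasi-copula* is a function on $[0,1]^d$ that is nondecreasing and 1-Lipschitz in each coordinate and has the boundary values of a copula. That is, it vanishes when some coordinate is 0 and equals $u_j$ when all other coordinates are 1. See Alsina et al. [2] and Cuculescu and Theodorescu [6].

We use a form of Lepski's method [14] that involves only maxima and minima. Let $Q_1=C^\#_{1,n}=\Pi$ and
$$Q_m=\max\big\{C^\#_{m,n}-e_m,\ \min(Q_{m-1},\,C^\#_{m,n}+e_m)\big\},\qquad m=2,\dots,n.$$
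We call $\hat Q=Q_n$ the *clipped ECBC*. To obtain a genuine copula, let $\hat m\in\{1,\dots,n\}^d$ minimize the maximum of $|C^\#_{m,n}-\hat Q|$ over the grid of mesh $1/(nd)$. Neither construction uses β.

**Theorem 2.** *The clipped ECBC is a quasi-copula and can be evaluated at any point in $O(n^3d)$ operations. For every $\beta\in(0,1]$,*
$$\mathcal R_\beta(\hat Q)+\mathcal R_\beta(C^\#_{\hat m,n})\le K\lambda^{3/2}\varepsilon_n(\beta).$$
*Both estimators have risk at most $2/n$ at Π.*

**Proof:** Maxima, minima and the addition of constants preserve monotonicity and the Lipschitz property. All copulas agree at the boundary points in question, so clipping leaves those values unchanged. The operation count follows by summing $O(ndm)$ over $m$.

Assume (1), fix $u$, and put $m_0=\lceil n^\alpha\rceil$. By construction, $|Q_{m_0}(u)-C(u)|\le2e_{m_0}+b_{m_0}$. For $m>m_0$, the clipping interval contains $B_mC(u)$. Thus $Q_m(u)$ lies between $Q_{m-1}(u)$ and a number within $b_{m_0}$ of $C(u)$. By induction,
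$$\|\hat Q-C\|\le2e_{m_0}+b_{m_0}.$$

The distance between two quasi-copulas exceeds their distance on the grid by at most $1/n$. Hence, for every candidate $m$,
$$\|C^\#_{\hat m,n}-C\|\le\|C^\#_{m,n}-C\|+2\|\hat Q-C\|+1/n.$$
Taking $m=m_0$ gives the risk bound. If $C=\Pi$, every clipping interval contains $B_m\Pi(u)=\Pi(u)$, so $\hat Q=\Pi$, and we take $m=1$. The event on which (1) fails adds at most $1/n$ to each risk. ∎

## 3. The Computational Cost of a Genuine Copula

As is customary in average-case reductions, we charge unit cost for real arithmetic, standard functions, and uniform or normal random draws. An estimator may be randomized, in which case its random seed is drawn once and then held fixed.

We call an estimator *genuine* if its value is always a copula. We call it *tractable* if, given the data, one can either evaluate it at any point or draw from it in time polynomial in $n$ and $d$.

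We use the following two hypotheses.

**(PC)** Let $\tau<1/2$ and $\kappa\le N^\tau$. Consider testing the random graph $G(N,1/2)$ against the same graph with a clique added on κ uniformly chosen vertices. There is no sequence of randomized polynomial-time tests whose two error probabilities tend to zero along a sequence $N\to\infty$.

**(BPC)** The same is true for testing a $p\times q$ matrix of independent fair bits against one with a uniformly placed $\kappa_1\times\kappa_2$ submatrix of ones. Here $p$ and $q$ are polynomially related, $\kappa_1=o(\sqrt p)$ and $\kappa_2=o(\sqrt q)$.

The first is the planted clique conjecture [3, 15]. The known polynomial-time methods need κ of order $\sqrt N$ (Alon et al. [1]). The second is the bipartite version conjectured by Brennan and Bresler [4].

**Theorem 3.** *Let $\beta\in(0,1]$ and $0<\gamma\le\beta/50$, and let $n^{2\alpha}\le d\le n^{A}$ for some constant $A$. Assume (PC) if $\beta\ge1/2$, and (BPC) if $\beta<1/2$. Then every tractable genuine estimator $\hat C$ satisfies, for all large $n$, at least one of*
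$$\mathcal R_\beta(\hat C)\ge\varepsilon_n\,n^{\beta\gamma/4},\qquad E_\Pi\|\hat C-\Pi\|\ge\varepsilon_n\,n^{-9\gamma}.\tag{5}$$
*Consequently:*

*(a) if $\mathcal R_\beta(\hat C)\le\varepsilon_nn^{o(1)}$, then $E_\Pi\|\hat C-\Pi\|\ge\varepsilon_nn^{-o(1)}$;*

*(b) for each $\beta'\in(\beta,1]$ there is $c=c(\beta,\beta')>0$ such that, for all large $n$,*
$$\max\left\{\frac{\mathcal R_\beta(\hat C)}{\varepsilon_n(\beta)},\ \frac{\mathcal R_{\beta'}(\hat C)}{\varepsilon_n(\beta')}\right\}\ge n^{c}.$$

By Theorem 2, neither "tractable" nor "genuine" can be omitted. The proof has three parts. Section 3.1 gives a deterministic inequality for copulas. Section 3.2 turns a binary matrix into a copula sample. Section 3.3 combines the two into a test.

### 3.1. Multivariate Dependence and Bivariate Margins

Fix a threshold for each coordinate. For a set $I$ of coordinates, let $N_I$ be the number of coordinates in $I$ that exceed their thresholds. Then $E(N_IN_J)$ is a sum of $|I||J|$ bivariate tail probabilities. Bounding each term by the supremum distance would lose a factor $|I||J|$. The next lemma avoids this loss.

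**Lemma 2.** *Let $C$ and $C'$ be copulas with $\|C'-C\|\le\varepsilon$, where $0<\varepsilon\le1$, and write $E$ and $E'$ for the corresponding expectations. Let $I$ and $J$ be disjoint, let $r\ge1$ be an integer, and put*
$$M=E(N_I+N_J)^{r+2},\qquad\zeta=(2M+4^{r+1})\,\varepsilon^{r/(r+2)}.$$
*Then $E'(N_IN_J)\ge E(N_IN_J)-\zeta$. If $|I|=1$, then also $E'(N_IN_J)\le E(N_IN_J)+\zeta$.*

No moment condition is imposed on $C'$.

**Proof:** Let $z,w\in[0,1]$, with the convention $0^0=1$. Independently mark each coordinate of $I$ with probability $1-z$, and each coordinate of $J$ with probability $1-w$. Then $E(z^{N_I}w^{N_J})$ is the probability that no marked coordinate exceeds its threshold. This is an average of values of $C$, so
$$|E'(z^{N_I}w^{N_J})-E(z^{N_I}w^{N_J})|\le\varepsilon.\tag{6}$$

Put $t=\varepsilon^{1/(r+2)}$ and
$$f(x)=\frac1t\sum_{i=1}^r\frac{(1-e^{-tx})^i}{i},\qquad x\ge0.$$
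Since $f(0)=0$ and $f'(x)=1-(1-e^{-tx})^r$, we have
$$0\le f(x)\le x,\qquad x-f(x)\le t^rx^{r+1}.$$
Moreover, $f$ is a linear combination of $1,e^{-tx},\dots,e^{-rtx}$, and the absolute values of the coefficients sum to at most $2^{r+1}/t$. Because $C'$ defines a nonnegative measure, (6) gives
$$\begin{aligned}E'(N_IN_J)&\ge E'\{f(N_I)f(N_J)\}\\&\ge E\{f(N_I)f(N_J)\}-4^{r+1}\varepsilon/t^2\\&\ge E(N_IN_J)-(2M+4^{r+1})t^r.\end{aligned}$$

If $|I|=1$, then $1-N_I=0^{N_I}$, and therefore $N_IN_J\le N_J-0^{N_I}f(N_J)$. Because both copulas have uniform margins, $E'N_J=EN_J$. Another use of (6) yields
$$\begin{aligned}E'(N_IN_J)&\le EN_J-E\{(1-N_I)f(N_J)\}+2^{r+1}\varepsilon/t\\&\le E(N_IN_J)+Mt^r+2^{r+1}t^{r+1}.\end{aligned}$$
This proves the second assertion. ∎

### 3.2. Simulation from a Planted Copula

Let β, γ and $d$ be as in Theorem 3, and let $n$ be large. Set
$$k=n^{\alpha-4\gamma},\qquad\ell=n^{7\gamma},\qquad\eta=\varepsilon_nn^{\beta\gamma}.$$
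Since $n\varepsilon_n^2=n^\alpha$, $11\gamma<\alpha$ and $\lambda=O(\log n)$,
$$\ell=o(k),\qquad\eta\lambda^2=o(k^{-\beta}),\qquad\frac{n\eta^2}{k\ell}\le n^{-\gamma}.\tag{7}$$

Let $p$ and $q$ be positive integers with
$$p\le n/k,\qquad p+q\le d.\tag{8}$$
Index the rows of a $p\times q$ matrix by the coordinates $1,\dots,p$ and its columns by $p+1,\dots,p+q$. Consider a set $I$ of rows and a set $J$ of columns with
$$\ell/4\le|I|\le\ell,\qquad k/4\le|J|\le k.\tag{9}$$
With Φ the standard normal distribution function, define
$$g(x)=\sum_{a\in I}\psi_{1/\ell}(x_a),\qquad H(z)=2\Phi\big(\eta\max\{-\lambda^2,\min(z,\lambda^2)\}\big)-1.$$
The function $H$ is odd, nondecreasing and η-Lipschitz. Hence $h=H\circ g$ has integral zero, is bounded by $\eta\lambda^2$, and is $\pi\eta\ell$-Lipschitz in each coordinate. By (7), Lemma 1 applies with $\delta=1/k$ and $\bar\eta=\eta\lambda^2$. Denote the resulting copula by $C_{I,J}\in\mathcal C_\beta$.

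**Lemma 3.** *There is a randomized polynomial-time map from $p\times q$ binary matrices to $n$ points of $[0,1]^d$, not depending on $I$ or $J$, with the following properties.*

*(a) If all entries are independent fair bits, the output is within $o(1)$ in total variation of a sample from Π.*

*(b) If the entries equal one on $I\times J$ and are independent fair bits elsewhere, the output is within $o(1)$ in total variation of a sample from $C_{I,J}$, uniformly under (9).*

**Proof:** The map has four steps.

**Step 1.** Put $\mu=1/\lambda$ and let φ be the standard normal density. Let $f_1$ be the density of $N(\mu,1)$ conditioned to be at most $\lambda/2$. On that range $\varphi(x-\mu)/\varphi(x)\le e^{1/2}$. So for large $n$ we have $f_1\le2\varphi$, and $f_0=2\varphi-f_1$ is a density. Replace each entry $b$ by an independent draw from $f_b$, and call the resulting columns $W_j\in\mathbb R^p$.

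**Step 2.** Draw $X_1,\dots,X_n$ independently and uniformly from $[0,1]^p$. For each column $j$, form a set $S_j\subset\{1,\dots,n\}$ by including each index independently with probability $4/(\pi k)$. Let
$$F_j=\frac\eta\mu\,\big(\psi_{1/\ell}(X_{ia})\big)_{i\in S_j,\ a\le p}.$$
If some $F_j$ has operator norm greater than 1, stop with an arbitrary output.

**Step 3.** Draw independent vectors $\xi_j\sim N(0,\mathrm{Id}-F_jF_j^\top)$ and put
$$(Z_{ij})_{i\in S_j}=F_jW_j+\xi_j.$$

**Step 4.** Write $\psi=\psi_{1/k}$. Independently draw $Y_{ij}$ from the density proportional to

- the positive part $\psi_+$, if $i\in S_j$ and $Z_{ij}>0$;
- the negative part $\psi_-$, if $i\in S_j$ and $Z_{ij}\le0$;
- $1-|\psi|$, if $i\notin S_j$.

The $i$th output point consists of $X_i$, the $Y_{ij}$, and $d-p-q$ further independent uniform variables.

The matrix operations require only Cholesky factorizations. The draws in Steps 1 and 4 can be made by rejection sampling with acceptance probability at least $c/k$. Stopping each loop after $n^2$ trials changes the output law by $o(1)$. Thus the map runs in polynomial time.

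We first show that Step 2 stops with probability $o(1)$. By Chernoff's bound, all $|S_j|\le2n/k$ with probability $1-o(1)$. Given $S_j$, the entries of $(\mu/\eta)F_j$ are independent, centered and bounded by 1, with variance $1/\ell$. For an $s\times p$ matrix with such entries, the matrix Bernstein inequality [23, Theorem 1.6] bounds the probability that the operator norm exceeds $x$ by
$$(s+p)\exp\left\{-\frac{x^2/2}{\max(s,p)/\ell+x/3}\right\}.$$
Take $x=\mu/\eta=n^{\beta(\alpha-\gamma)}/\lambda$ and $s\le2n/k$. By (7) and (8), $x^2\ell/\max(s,p)\ge n^\gamma/(2\lambda^2)$. The bound is therefore at most $\exp(-n^{c})$, and a union bound over the columns applies.

We now identify the output law, taking $J=\emptyset$ in case (a). Step 1 turns a fair bit into an exact $N(0,1)$ variable. It turns a planted entry into a variable within $e^{-\lambda^2/9}$ of $N(\mu,1)$ in total variation. At total cost $d^2e^{-\lambda^2/9}=o(1)$, we may therefore assume that the columns are independent with
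$$W_j\sim N\big(\mu\,\mathbb I(j\in J)\,\mathbf 1_I,\ \mathrm{Id}\big).$$

Condition on the $X_i$ and $S_j$, and suppose that Step 2 does not stop. The covariance matrix in Step 3 is the identity. So the $Z_{ij}$ are independent normal variables with variance 1 and mean $\eta g(X_i)\mathbb I(j\in J)$. At a further cost $o(1)$, we may assume this conditional law on the stopping event as well.

Put $P_{ij}=\Phi\{\eta g(X_i)\mathbb I(j\in J)\}$. Given only the $X_i$, the $Y_{ij}$ are then independent, with densities
$$1-|\psi|+2P_{ij}\psi_++2(1-P_{ij})\psi_-=1+(2P_{ij}-1)\psi.$$
This proves (a). It also gives the conditional law under $C_{I,J}$, unless some $|g(X_i)|>\lambda^2$. But $|g(X_i)|$ is bounded by a binomial variable with mean at most 2. That exception therefore has probability at most $ne^{4-\lambda^2}=o(1)$, which proves (b). ∎

### 3.3. Proof of Theorem 3

Suppose that both inequalities in (5) fail along an infinite sequence of sample sizes. Along that sequence, Markov's inequality gives
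$$\sup_{C\in\mathcal C_\beta}\Pr{}_C\big(\|\hat C-C\|>\varepsilon_nn^{\beta\gamma/2}\big)\to0,\qquad \Pr{}_\Pi\big(\|\hat C-\Pi\|>\varepsilon_nn^{-8\gamma}\big)\to0.\tag{10}$$

**The test.** Given a binary matrix, apply Lemma 3 and fit $\hat C$ to the output. Use the threshold $1-1/\ell$ for row coordinates and $1-1/k$ for column coordinates. With $\hat C_{aj}$ the bivariate margin for row $a$ and column $j$, put
$$\Delta_{aj}=\hat C_{aj}(1-1/\ell,\,1-1/k)-(1-1/\ell)(1-1/k).$$
Since the margins are uniform, $\Delta_{aj}$ is the fitted probability that both coordinates exceed their thresholds, minus $1/(\ell k)$. Define
$$\mathcal T=\max_{a\le p}\ \max_{|J'|\le k}\ \sum_{j\in J'}\Delta_{aj},$$
where $J'$ ranges over sets of columns. Declare that a submatrix was planted if $\mathcal T>\varepsilon_nn^{-7\gamma}$.

The inner maximum is found by sorting, so the test takes polynomial time. If $\hat C$ can only be sampled, then $n^5$ draws estimate all the $\Delta_{aj}$ within $n^{-2}$, with probability $1-o(1)$, by Hoeffding's inequality. This changes $\mathcal T$ by at most $1/n$, which is negligible compared with the threshold.

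Fix an integer $r$ with $2/(r+2)\le\beta\gamma/4$. Under Π or $C_{I,J}$, each count used below is stochastically dominated by a binomial variable with mean at most 2. Thus the moment $M$ in Lemma 2 is bounded. For $\varepsilon\ge1/n$, that lemma then holds with
$$\zeta\le K\varepsilon\,n^{\beta\gamma/4}.\tag{11}$$

**No planted submatrix.** By Lemma 3(a) and (10), with probability $1-o(1)$ we have $\|\hat C-\Pi\|\le\varepsilon_nn^{-8\gamma}$. On this event, apply the second assertion of Lemma 2 with $C=\Pi$ and $C'=\hat C$ to every pair $\{a\},J'$. By (11),
$$\mathcal T\le K\varepsilon_nn^{-8\gamma+\beta\gamma/4}=o(\varepsilon_nn^{-7\gamma}).$$

**A planted submatrix satisfying (9).** Write $X$ for the first $p$ coordinates. Under $C_{I,J}$, formula (4) gives
$$E(N_IN_J)-\frac{|I||J|}{\ell k}=\frac{2|J|}{\pi k}\sum_{a\in I}E\big[\mathbb I(X_a>1-1/\ell)\,H\{g(X)\}\big].\tag{12}$$
Fix $a\in I$ and write $g(X)=\psi_{1/\ell}(X_a)+G$. The variable $G$ is symmetric and independent of $X_a$. For large $n$, $\Pr(G=0)\ge(1-2/\ell)^\ell\ge e^{-3}$. Since $H$ is odd and nondecreasing, for $z\in[0,1]$ we have
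$$EH(z+G)=\tfrac12E\{H(G+z)-H(G-z)\}\ge e^{-3}H(z)\ge e^{-3}\eta z/2.$$
Each summand in (12) is therefore at least $e^{-3}\eta/(\pi\ell)$. By (9), the right side of (12) is at least $c\,\eta$.

By Lemma 3(b) and (10), with probability $1-o(1)$ we have $\|\hat C-C_{I,J}\|\le\varepsilon_nn^{\beta\gamma/2}$. The first assertion of Lemma 2 and (11) then give
$$\sum_{a\in I}\sum_{j\in J}\Delta_{aj}\ge c\,\eta-K\varepsilon_nn^{3\beta\gamma/4}\ge c\,\eta/2.$$
Some row of $I$ carries at least a fraction $1/\ell$ of this sum. Hence
$$\mathcal T\ge\frac{c\,\eta}{2\ell}=\frac c2\,n^{\beta\gamma}\,\varepsilon_nn^{-7\gamma},$$
which exceeds the threshold for large $n$. Both error probabilities of the test thus tend to zero whenever (8) and (9) hold.

**The contradiction.** Let $q=\lfloor n^{2\alpha-7\gamma}\rfloor$.

Suppose first that $\beta\ge1/2$, so that $\alpha\le1/2$. Take $p=\lfloor n^{\alpha+4\gamma}\rfloor$. Then (8) holds and $p=o(q)$. Consider the planted clique problem with $N=p+q$ and $\kappa=\lfloor k/2\rfloor$. It lies in the range of (PC), because
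$$\frac{\alpha-4\gamma}{2\alpha-7\gamma}<\frac12.$$
Apply the test to the adjacency matrix between the first $p$ vertices and the other $q$. A planted clique meets these two parts in sets $I$ and $J$. Given those sets, the matrix has the law in Lemma 3(b). The size of $I$ is hypergeometric with mean $\kappa p/N\sim\ell/2$, and $|J|=\kappa-|I|$. By Chebyshev's inequality, (9) holds with probability $1-o(1)$. The test therefore contradicts (PC).

If $\beta<1/2$, take $p=\lfloor\ell^3\rfloor$, $\kappa_1=\lfloor\ell\rfloor$ and $\kappa_2=\lfloor k\rfloor$. Then $p+q\le d$, and $p\le n/k$ because $17\gamma\le\beta\le1-\alpha$. Also $\kappa_1=o(\sqrt p)$ and $\kappa_2=o(\sqrt q)$. The test now contradicts (BPC). This proves (5).

Assertion (a) follows because γ can be taken arbitrarily small. For (b), recall that $\Pi\in\mathcal C_{\beta'}$, and choose γ with $9\gamma<\beta'/(2\beta'+1)-\beta/(2\beta+1)$. ∎

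## 4. Application to Portfolio Risk Management

Suppose that a portfolio has $d$ positions, and that the loss limit of position $j$ is the $u_j$-quantile of its loss. The probability that no limit is breached is $C(u)$, where $C$ is the copula of the losses. The supremum loss is the largest error in this probability over all choices of limits, including limits chosen after looking at the data.

There are two ways to estimate such probabilities. One can evaluate an estimator at $u$ directly. Alternatively, as Ghosh and Lu [10] do for their risk measures, one can fit a copula and simulate from it. Our results separate the two approaches.

Take $d=n$ and assume (PC). Direct evaluation of the clipped ECBC takes polynomial time. Its risk is of order $n^{-1/4}$ on $\mathcal C_{1/2}$ and $n^{-1/3}$ on $\mathcal C_1$, up to logarithms, and is at most $2/n$ for independent losses.

Now consider any polynomial-time scenario generator with exactly uniform margins whose risk on $\mathcal C_{1/2}$ is $n^{-1/4+o(1)}$. By Theorem 3, its risk is at least $n^{-1/4-o(1)}$ even for independent losses. This error belongs to the fitted distribution, so drawing more scenarios does not reduce it. The statement concerns breach probabilities and does not give a lower bound for conditional value at risk.

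## 5. Concluding Remarks

In the model studied here, the optimal degrees of the ECBC can be learned from the data with at most a logarithmic loss in accuracy. The same accuracy is available in polynomial time from a quasi-copula. Under (PC) for $\beta\ge1/2$, or (BPC) for $\beta<1/2$, it is not available in polynomial time from a genuine copula. The key ingredient, Lemma 2, is unconditional and uses only nonnegativity and uniform margins.

The result has three restrictions. It is conditional on average-case hardness conjectures. It concerns supremum loss with polynomially growing dimension, so it does not conflict with the good performance of data-driven degrees reported in low dimensions. Finally, (C2) excludes families such as the Gaussian and Clayton copulas, whose partial derivatives are irregular at corners of the cube.

It remains open whether the case $\beta<1/2$ follows from (PC) alone, and how much adaptation is possible when $n^\alpha\ll d\ll n^{2\alpha}$. It would also be of interest to know whether a tractable genuine estimator can beat the rate $n^{-1/3}$ when the copula is known to be smoother than $\mathcal C_1$.
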